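# How much variance can quadrants remove? Sharp limits of directional stratification in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive directional stratification (ADS-2) estimates a small failure probability by drawing directions in the $2^p$ quadrants of the Gaussian space, with an allocation that learns the optimal one. We determine how small its target variance $\sigma_{opt}^2$ can be. The dimension $p$ tends to infinity, the axes have a uniformly random orientation, and the variance $\sigma_{dir}^2$ of plain directional simulation tends to zero subexponentially in $p$. In this regime every failure domain satisfies $\sigma_{opt}^2\ge(\sigma_{dir}^2)^{\pi/(\pi-1)+o(1)}$ with probability tending to one, and half-spaces attain the exponent. The best exponent is $8/5$ for $2^p$ cones of arbitrary shape, and $1$ for $e^{o(p)}$ cones. We also show that, at a fixed failure probability and on average over the orientation, no domain is asymptotically more concentrated on a few quadrants than a half-space. The proofs use the heat flow on the rotation group.

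## 1 Introduction

In structural reliability one has to assess $P_f=\mathbb P(U\in D_f)$, where $U$ is a standard Gaussian vector of $\mathbb R^p$ and the failure domain $D_f$ is a Borel set of small probability. Munoz Zuniga et al. (2012) [1] analysed the ADS-2 method for this problem. It stratifies directional simulation into quadrants, a choice motivated by the absence of prior information on $D_f$. They proved that its asymptotic variance can reach that of the optimal allocation. Since there are $2^p$ quadrants, they also proposed ADS-2$^+$, which stratifies only a few selected variables.

We ask how good the optimal variance itself is. If the learning step were free and exact, how much would the quadrants gain, and for which failure domains would they gain most? Three features define our framework.

**(F1)** No regularity or shape is assumed for $D_f$.

**(F2)** The strata are turned by a uniformly random rotation. This expresses the absence of prior information. Some such condition is needed, since a union of quadrants is integrated with zero variance.

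**(F3)** The dimension is large, and the event is not exponentially rare in the dimension.

We find that a stratification acts through one number $\eta$, its resolution, which equals $2/\pi$ for quadrants. The error of directional simulation is the $L^2$ norm of the centred integrand. Optimal stratification can at best replace it by the $L^{2-\eta}$ norm, up to a constant and an arbitrarily small change in the index. Half-spaces show that this index is sharp.

Earlier work on Gaussian stratification mainly fits a few directions to a given integrand: see Glasserman et al. (1999) [2], Étoré et al. (2011) [3] and Jourdain et al. (2011) [4]. We know of no earlier bound of the present kind for arbitrary rare events.

Our two main inequalities are modelled on the Gaussian reverse hypercontractivity and noise stability theorems of Borell (1982, 1985) [5, 6]. On the sphere, Klartag and Regev (2011) [7] treated averages over random subspheres, and Kindler et al. (2015) [8] treated kernels that are monotone functions of the angle. Guruswami and Li (2025, 2026) [9, 10] proved reverse hypercontractivity for certain configurations of a fixed number of points, with an additive error of order $1/p$. These results do not cover the average over a quadrant, which has no axial symmetry. Our inequalities apply to strata without symmetry and reach probabilities as small as $e^{-\delta p}$.

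We borrow the nonlinear heat flow along rotation fields from Carlen et al. (2004) [11], and the semigroup approach to noise stability from Mossel and Neeman (2015) [12] and Ledoux (2014) [13]. The additional observation is that, on the rotation group, these arguments only require control of the two-dimensional projections of a stratum.

## 2 Preliminary: directional stratification and resolution

Let $p\ge3$. Write $U=RA$, where $R=|U|$ and $A$ are independent and $A$ has the uniform law $\nu$ on the unit sphere. Directional simulation averages
$$\xi(a)=\mathbb P(Ra\in D_f)\in[0,1].$$
Thus $\mathbb E\xi(A)=P_f$, and the variance per direction is $\sigma_{dir}^2=\|\xi-P_f\|_2^2$. Norms are taken with respect to $\nu$.

A stratification is a Borel partition $(q_i)_{i\in I}$ of the sphere into $m$ strata with $\rho_i=\nu(q_i)>0$. We identify a stratum with the cone it generates and put $\mu_i=\nu(\cdot\,|\,q_i)$.

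Let $Q$ be Haar distributed on $SO(p)$. Denote by $P_i(Q)$ and $\sigma_i^2(Q)$ the mean and the variance of $x\mapsto\xi(Qx)$ under $\mu_i$. With $n$ directions allocated among the strata $Qq_i$, the variance of the stratified estimator is at least $\sigma_{opt}^2/n$, where
$$\sigma_{opt}=\sigma_{opt}(Q)=\sum_{i\in I}\rho_i\sigma_i(Q)\le\sigma_{dir}.$$
Up to rounding, equality holds for the allocation proportional to $\rho_i\sigma_i$. This quantity is denoted $\sigma_{opt1}$ in [1].

We consider one stratification in each dimension. A sequence is *exponentially small* if it is at most $e^{-\kappa p}$ for some $\kappa>0$ and all large $p$. With $\Pi$ ranging over the orthogonal projections of rank two, set
$$\tau_i(\lambda)=\sup_\Pi\mu_i\big(|\Pi x|^2>\lambda\big),\qquad \tau(\lambda)=\sum_i\rho_i\tau_i(\lambda).$$
For $\eta\in[0,1)$ we introduce two assumptions.

**(H1)** For every $\lambda>\eta$, $\tau(\lambda)$ is exponentially small.

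**(H2)** There are unit vectors $c_i$ such that, for every $t<\sqrt\eta$, the sum $\sum_i\rho_i\mu_i(\langle x,c_i\rangle<t)$ is exponentially small.

The stratifications have *resolution* $\eta$ if both hold. The following examples are proved in section 7.1.

**Proposition 1**

*(a) Suppose that the strata are convex cones whose barycentres $b_i=\mathbb E(U\,|\,A\in q_i)$ satisfy $\max_i\big||b_i|^2/p-\eta\big|\to0$. Then the resolution is $\eta$. In particular, stratifying the signs of $\theta p+o(p)$ variables gives the resolution $2\theta/\pi$.*

*(b) If $\log m\le\ell p+o(p)$, then (H1) holds with $\eta=1-e^{-2\ell}$, whatever the shape of the strata. For every $\ell>0$, there are stratifications into at most $e^{\ell p}$ convex cones with this resolution.*

In case (a), $\eta$ is the limiting share of the variance of $U$ explained by the stratum. The constants $2/\pi$ and $1-e^{-2\ell}$ are classical in quantization; the second comes from Shannon's (1959) [14] Gaussian distortion–rate function.

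## 3 The optimal variance

### 3.1 A lower bound for every failure domain

Our main result is proved in section 7.3.

**Proposition 2** *Assume (H1) and let $1<\alpha<2-\eta$. There are $c,\delta>0$ and $p_0$, depending only on $\alpha$, $\eta$ and the bounds in (H1), with the following property. For $p\ge p_0$ and every failure domain such that $\sigma_{dir}\ge e^{-\delta p}$,*
$$\mathbb P\Big(\sigma_{opt}(Q)\ge c\,\|\xi-P_f\|_\alpha\Big)\ge1-e^{-\delta p}.$$

Since $|\xi-P_f|\le1$ and $\alpha<2$, we have on this event
$$\sigma_{opt}^2\ge c^2\,(\sigma_{dir}^2)^{2/\alpha}.\tag{1}$$
The next result, proved in section 7.4, shows that the index $2-\eta$ cannot be increased.

**Proposition 3** *Assume that the resolution is $\eta$. Let $D_f$ be half-spaces with $P_f\to0$ and $\log(1/P_f)=o(p)$. Then $\|\xi-P_f\|_\alpha=P_f^{1/\alpha+o(1)}$ for each fixed $\alpha\ge1$, so that $\sigma_{dir}^2=P_f^{1+o(1)}$. Moreover,*
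$$\frac{\log\sigma_{opt}^2(Q)}{\log P_f}\longrightarrow\frac2{2-\eta}\quad\text{in probability.}$$

Consider now all domains with $\sigma_{dir}\to0$ and $\log(1/\sigma_{dir})=o(p)$. By Propositions 1 to 3, the largest possible limit of $\log\sigma_{opt}/\log\sigma_{dir}$ is given by Table 3.1.

| Strata | $\eta$ | Best exponent |
|---|---|---|
| $e^{o(p)}$ arbitrary cones | $0$ | $1$ |
| Signs of $\theta p$ variables | $2\theta/\pi$ | $\pi/(\pi-\theta)$ |
| The $2^p$ quadrants | $2/\pi$ | $\pi/(\pi-1)\approx1.467$ |
| The best $2^p$ cones | $3/4$ | $8/5$ |
| The best $e^{\ell p}$ cones | $1-e^{-2\ell}$ | $2/(1+e^{-2\ell})$ |

**Table 3.1** Best exponents under a random orientation.

A bounded relative error on half-spaces would require the exponent $2$. In this regime, no stratification into $e^{O(p)}$ cones reaches it.

### 3.2 Half-spaces are the most concentrated domains

An optimal allocation is useful when the failure probability is concentrated on few strata. We now identify the extreme case. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $S\sim\mathcal N(0,1)$. For $0<P_f<1$ and $0\le\lambda<1$, put
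$$Y_\lambda=\Phi\left(\frac{\Phi^{-1}(P_f)-\sqrt\lambda\,S}{\sqrt{1-\lambda}}\right),\qquad s_\lambda(P_f)=\mathbb E\sqrt{Y_\lambda(1-Y_\lambda)}.$$
Note that $\mathbb EY_\lambda=P_f$. The next two results are proved in sections 7.5 and 7.6.

**Proposition 4** *Assume (H1) and let $\eta<\lambda<1$. There is $\delta>0$ such that, for all large $p$, every failure domain with $0<P_f<1$ and every $u\in[0,1]$,*
$$\mathbb E\sum_i\rho_i\,(P_i(Q)-u)_+\le\mathbb E(Y_\lambda-u)_++e^{-\delta p},\tag{2}$$
$$\mathbb E\,\sigma_{opt}(Q)\ge s_\lambda(P_f)-\|\xi(1-\xi)\|_1^{1/2}-2e^{-\delta p/2}.\tag{3}$$

**Proposition 5** *Assume that the resolution is $\eta$, and let $D_f$ be half-spaces of fixed probability $P_f$. Then $\|\xi(1-\xi)\|_1\to0$ and, for every continuous convex $\psi$ on $[0,1]$,*
$$\mathbb E\sum_i\rho_i\psi(P_i(Q))\to\mathbb E\psi(Y_\eta),\qquad \mathbb E\,\sigma_{opt}(Q)\to s_\eta(P_f).$$

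Thus, at fixed $P_f$, the conditional failure probabilities of a half-space are asymptotically maximal in the convex order. The term $\|\xi(1-\xi)\|_1=P_f(1-P_f)-\sigma_{dir}^2$ is the variance already removed by radial integration. Among the domains for which it tends to zero, which include all cones, half-spaces asymptotically minimize $\mathbb E\sigma_{opt}$.

## 4 A consequence for the ADS-2$^+$ method

ADS-2$^+$ chooses its strata after looking at the failure domain. The exceptional probability in Proposition 2 is small enough to allow for this, as shown in section 7.7.

**Proposition 6** *In each dimension, fix a family of at most $K_p$ stratifications, each having at most $K_p$ strata, where $\log K_p=o(p)$. Turn all of them by the same random rotation $Q$. If $\sigma_{dir}\to0$ and $\log(1/\sigma_{dir})=o(p)$, then the smallest value $\sigma_{min}(Q)$ of $\sigma_{opt}(Q)$ over the family satisfies*
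$$\frac{\log\sigma_{min}(Q)}{\log\sigma_{dir}}\longrightarrow1\quad\text{in probability.}$$

With $n$ directions and at least one in each stratum, ADS-2$^+$ stratifies at most $\log_2n$ variables. If $\log n=o(p)$, there are $e^{o(p)}$ ways to choose them. Given $Q$ and the learning step, the estimator is unbiased and its variance is at least $\sigma_{min}^2/n$. In this regime, no rule for selecting the variables improves the exponent of plain directional simulation.

## 5 Application to the academic examples

The numerical study of [1] uses the diagonal hyperplane $H_1:\sum_jx_j=k_1$ and the coordinate hyperplane $H_3:x_p=k_3$. For quadrants and half-spaces the random rotation can be dispensed with, and these two examples are the extreme orientations in terms of exponents. The proof is in section 7.8.

**Proposition 7** *Take the unrotated quadrants, and half-spaces with $P_f\to0$ and $\log(1/P_f)=o(p)$. Uniformly over the normal vector,*
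$$P_f^{\pi/(\pi-1)+o(1)}\le\sigma_{opt}^2\le P_f .$$
*Moreover, $\sigma_{opt}^2=P_f^{\pi/(\pi-1)+o(1)}$ for $H_1$, and $\sigma_{opt}^2=P_f^{1+o(1)}$ for $H_3$.*

Even a user who knows the half-space therefore cannot orient the quadrants to beat the exponent of a random orientation.

Table 5.1 illustrates Proposition 5 for quadrants. Its entries are approximate evaluations of the one-dimensional integral $s_{2/\pi}$ and are not used in the proofs.

| $P_f$ | $s_{2/\pi}(P_f)^2$ | Variance divided by | Directions for a 10% coefficient of variation |
|---|---|---|---|
| $10^{-3}$ | $6.6\times10^{-5}$ | 15 | $6.6\times10^{3}$ |
| $10^{-6}$ | $3.2\times10^{-9}$ | 320 | $3.2\times10^{5}$ |
| $10^{-8}$ | $3.9\times10^{-12}$ | 2500 | $3.9\times10^{6}$ |

**Table 5.1** Limits as $p\to\infty$ for a half-space, with the optimal allocation known in advance.

## 6 Discussion and conclusion

The cost of exploring $2^p$ quadrants is one obstacle to directional stratification in large dimension. Our results exhibit a second one, which no improvement of the learning step can remove. Under (F2) and (F3), quadrants raise the variance at most to the power $\pi/(\pi-1)$, and the best $2^p$ cones to the power $8/5$. A larger exponent must come from an alignment between the strata and the failure domain. This supports the advice in [1] to identify the important physical variables beforehand.

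Our results are asymptotic in the dimension. They do not describe the experiments of [1], where $p\le8$ and $\log(1/P_f)$ exceeds $p$. We do not know whether, for quadrants, Proposition 2 remains true without the condition $\sigma_{dir}\ge e^{-\delta p}$.

## 7 Proofs

We use two standard facts. First, $\mathbb P(|R/\sqrt p-1|>\varepsilon)$ is exponentially small for each $\varepsilon>0$. Second, $|\Pi A|^2$ has the beta law with parameters $1$ and $(p-2)/2$, so
$$\nu(|\Pi x|^2>\lambda)=(1-\lambda)^{(p-2)/2},\qquad0\le\lambda\le1.\tag{4}$$

### 7.1 Proof of proposition 1

(a) Let $C$ be one of the cones and $b$ its barycentre. We have
$$\log\mathbb E\big(e^{\langle z,U\rangle}\,\big|\,U\in C\big)=\frac{|z|^2}2+\log\frac{\mathbb P(U+z\in C)}{\mathbb P(U\in C)}.$$
The last term is concave in $z$, because a convolution of log-concave functions is log-concave (Prékopa 1973 [15]). It vanishes at $0$ with gradient $b$, so it is at most $\langle z,b\rangle$. Hence, for every unit vector $v$,
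$$\mathbb P\big(|\langle v,U-b\rangle|>\varepsilon\sqrt p\ \big|\ U\in C\big)\le2e^{-\varepsilon^2p/2}.$$

Conditioning on $C$ does not change the law of $R$. Taking $v$ in an orthonormal basis of the range of $\Pi$, we get
$$|\Pi A|\le\frac{|b|/\sqrt p+\sqrt2\,\varepsilon}{1-\varepsilon}$$
outside a conditional probability that is exponentially small, uniformly in $C$ and $\Pi$. This gives (H1). Taking $v=c_i=b/|b|$, or any unit vector if $b=0$, gives (H2) in the same way. When $p'$ signs are fixed, $|b|^2=2p'/\pi$.

(b) By (4),
$$\tau(\lambda)\le m(1-\lambda)^{(p-2)/2},\tag{5}$$
which gives (H1).

For the construction, draw $m=\lfloor e^{\ell p}\rfloor$ independent uniform points $c_i$ and take their Voronoi cells, which are convex cones. For large $p$, define $t_p$ by $\nu(x_1\ge t_p)=p/m$. Since $\nu(x_1\ge t)=(1-t^2)^{p/2+o(p)}$ for fixed $t\in(0,1)$, we have $t_p^2\to1-e^{-2\ell}$. The expected measure of $\{x:\max_i\langle x,c_i\rangle<t_p\}$ is $(1-p/m)^m\le e^{-p}$. Some choice of the points therefore satisfies (H2). $\square$

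### 7.2 The heat flow on the rotation group

For $j<k$, let $E_{jk}=e_je_k^T-e_ke_j^T$. For a smooth function $f$ on the sphere or on $SO(p)$, put
$$D_{jk}f(y)=\frac d{ds}f(e^{sE_{jk}}y)\Big|_{s=0},\qquad Df=(D_{jk}f)_{j<k},\qquad\Delta=\sum_{j<k}D_{jk}^2.$$
On both spaces, $\Delta$ is the Laplace–Beltrami operator and the $D_{jk}$ are skew-adjoint for the uniform measure. For bounded measurable $f$, the function $e^{t\Delta}f$ is smooth for $t>0$ and keeps the bounds of $f$. It tends to $f$ in $L^1$ as $t\to0$, and uniformly to the mean of $f$ as $t\to\infty$.

For fixed $x$, the derivative $D$ of $Q\mapsto f(Qx)$ is $(Df)(Qx)$. A solution of the heat equation on the sphere therefore lifts to a solution on the group.

To a vector $\omega=(\omega_{jk})_{j<k}$ associate the matrix $\Omega=\sum_{j<k}\omega_{jk}E_{jk}$. On the sphere, Lagrange's identity gives $|Df|=|\nabla f|$, where $\nabla f$ is the tangential gradient. Thus
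$$|\langle Df(y),\omega\rangle|=|\langle\nabla f(y),\Omega y\rangle|\le|Df(y)|\,|\Omega y|.\tag{6}$$

For a probability measure $\mu$ on the sphere, let $L(\mu)=\sup_\Pi\int|\Pi x|^2d\mu$. By the normal form of antisymmetric matrices, $Q^T\Omega^T\Omega Q=\sum_l\theta_l^2\Pi_l$, where the $\Pi_l$ are projections of rank two and $\sum_l\theta_l^2=|\omega|^2$. Hence, for every $Q$,
$$\int|\Omega Qx|^2\,\mu(dx)\le L(\mu)\,|\omega|^2.\tag{7}$$

Finally, for $K\ge1$ we have two bounds on $L$:
$$\mu\le K\mu_i\ \Longrightarrow\ L(\mu)\le\lambda+K\tau_i(\lambda),\tag{8}$$
$$\mu\le K\nu\ \Longrightarrow\ L(\mu)\le\frac{2(1+\log K)}{p-2}.\tag{9}$$
The first is immediate. The second follows from (4) by integrating $\min(1,Ke^{-\lambda(p-2)/2})$ over $\lambda>0$.

### 7.3 Proof of proposition 2

Choose $\alpha<\alpha_1<\alpha_2<2-\eta$ and write $2-\alpha_2=\eta+3\varepsilon$. By (H1), $\tau(\eta+\varepsilon)\le e^{-2\kappa p}$ for some $\kappa>0$ and all large $p$. Let
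$$I_0=\{i:\tau_i(\eta+\varepsilon)\le e^{-\kappa p}\},\qquad\rho_*=\sum_{i\in I_0}\rho_i .$$
By Markov's inequality, $\rho_*\ge1-e^{-\kappa p}\ge1/2$ for large $p$.

**(1) A negative moment inequality.** Let $g$ be a measurable function on the sphere with values in $[\theta,M\theta]$, where $\theta>0$. Let $k>0$, and suppose that
$$M^2e^{-\kappa p}\le\varepsilon,\qquad(k+1)\lambda_0\le\varepsilon,\qquad\text{where }\lambda_0=\frac{2(1+\log(2M^2))}{p-2}.\tag{10}$$
Put
$$Z_i(Q)=\Big(\int g(Qx)^2\mu_i(dx)\Big)^{1/2},\qquad Z=\sum_{i\in I_0}\frac{\rho_i}{\rho_*}Z_i.$$
We claim that
$$\mathbb E\,Z^{-k}\le\|g\|_{\alpha_2}^{-k}.\tag{11}$$

In these definitions, replace $g$ by $g_t=(e^{t\Delta}g^{\alpha_2})^{1/\alpha_2}$, which has the same bounds. The chain rule gives $(\partial_t-\Delta)g_t=(\alpha_2-1)|Dg_t|^2/g_t$, and therefore
$$(\partial_t-\Delta)g_t^2=-2(2-\alpha_2)|Dg_t|^2.$$
With $\mathcal E_i(Q)=\int|Dg_t|^2(Qx)\,\mu_i(dx)$, it follows that
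$$(\partial_t-\Delta)Z_i=\frac{|DZ_i|^2-(\eta+3\varepsilon)\,\mathcal E_i}{Z_i}.\tag{12}$$

Fix $Q$ and $t$, and consider the probability measure
$$\tilde\mu_i(dx)=Z_i^{-2}g_t(Qx)^2\mu_i(dx)\le M^2\mu_i(dx).$$
We have $Z_i\,DZ_i=\int(g_tDg_t)(Qx)\,\mu_i(dx)$. By (6) and the Cauchy–Schwarz inequality, for every $\omega$,
$$|\langle DZ_i,\omega\rangle|\le\mathcal E_i^{1/2}\Big(\int|\Omega Qx|^2\,\tilde\mu_i(dx)\Big)^{1/2}.\tag{13}$$
For $i\in I_0$, inequalities (7), (8) and (10) now give $|DZ_i|^2\le(\eta+2\varepsilon)\mathcal E_i$. Summing (12), we obtain
$$(\partial_t-\Delta)Z\le-\varepsilon\,\mathcal E,\qquad\text{where }\mathcal E=\sum_{i\in I_0}\frac{\rho_i}{\rho_*}\frac{\mathcal E_i}{Z_i}.$$

Next, consider the probability measure $\tilde\mu=\sum_{i\in I_0}\frac{\rho_iZ_i}{\rho_*Z}\,\tilde\mu_i$. On $q_i$, $i\in I_0$, its density with respect to $\nu$ is $g_t(Qx)^2/(\rho_*ZZ_i)\le2M^2$. Summing (13) and applying Cauchy–Schwarz again gives
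$$\langle DZ,\omega\rangle^2\le\mathcal E\,Z\int|\Omega Qx|^2\,\tilde\mu(dx).$$
Hence $|DZ|^2\le\lambda_0Z\mathcal E$, by (7) and (9).

An integration by parts on $SO(p)$ now yields
$$\begin{aligned}\frac d{dt}\mathbb EZ^{-k}&=-k\,\mathbb E\big[Z^{-k-1}(\partial_t-\Delta)Z\big]-k(k+1)\,\mathbb E\big[Z^{-k-2}|DZ|^2\big]\\&\ge k\big(\varepsilon-(k+1)\lambda_0\big)\,\mathbb E\big[Z^{-k-1}\mathcal E\big]\ \ge\ 0.\end{aligned}$$
As $t\to0$ we recover the original $Z$, because each $\mu_i$ has a bounded density. As $t\to\infty$, $Z\to\|g\|_{\alpha_2}$. Since $Z\ge\theta$ throughout, dominated convergence proves (11).

**(2) Choice of $g$.** Let $\xi_0$ be a median of $\xi(A)$. Let $\zeta$ be whichever of $(\xi-\xi_0)_+$ and $(\xi_0-\xi)_+$ has the larger $L^\alpha$ norm. Then $\nu(\zeta>0)\le1/2$ and
$$\sigma_{dir}^2\le\|\xi-P_f\|_\alpha\le2\|\xi-\xi_0\|_\alpha\le4\|\zeta\|_\alpha.\tag{14}$$

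By upper semicontinuity, the function $h\mapsto h\,\nu(\zeta\ge h)^{1/\alpha_1}$ attains its maximum $W>0$ at some $h\in(0,1]$. Put $v=\nu(\zeta\ge h)\le1/2$. Integrating the bound $\nu(\zeta\ge u)\le\min(1,(W/u)^{\alpha_1})$ gives
$$\|\zeta\|_\alpha\le CW,\qquad C=\big(\alpha_1/(\alpha_1-\alpha)\big)^{1/\alpha}.\tag{15}$$
In particular $v\ge W^2\ge(\sigma_{dir}^2/4C)^2$, so that
$$\log(1/v)\le4\delta p+2\log(4C).\tag{16}$$

Define $b,\gamma>0$ by $1-4b=2^{1/\alpha_2-1}$ and $2\gamma=1/\alpha_1-1/\alpha_2$. Let $\zeta_h=\min(\zeta,h)$ and $B=\|\zeta_h\|_{\alpha_2}$. Then
$$B\ge hv^{1/\alpha_2}=Wv^{-2\gamma},\qquad\|\zeta_h\|_1\le\min\big(CW,\,(1-4b)B\big).\tag{17}$$
The last bound is Hölder's inequality on a set of measure at most $1/2$.

We take $g=\zeta_h+bW$, $\theta=bW$ and $M=1+h/(bW)\le2/(bv)$. As $v\le1/2$, we have $1+\log(2M^2)\le C'\log(1/v)$, where $C'$ depends only on $b$. Set
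$$k=\frac{\varepsilon(p-2)}{4C'\log(1/v)},$$
so that $2k\lambda_0\le\varepsilon$. By (16), if $\delta$ is small enough and $p$ is large, then $k\ge1$ and $M^2e^{-\kappa p}\le\varepsilon$. Thus (10) holds.

**(3) Conclusion.** Define $v_0$ by $v_0^{-\gamma}=2(C+2)$, and choose $u_0\in(0,\gamma]$ such that $v_0^{u_0}\ge1-b$. By (11) and Markov's inequality,
$$\mathbb P(Z<v^{u_0}B)\le v^{u_0k}=\exp\Big(-\frac{u_0\,\varepsilon(p-2)}{4C'}\Big).$$
After decreasing $\delta$, this is at most $e^{-\delta p}$.

Since $g$ is a 1-Lipschitz function of $\xi$, $\sigma_i(Q)$ is at least the standard deviation of $g(Q\,\cdot)$ under $\mu_i$. The latter is at least $Z_i-\int g(Qx)\,\mu_i(dx)$. Summing over $I_0$,
$$\sigma_{opt}(Q)\ge\rho_*Z-\|\zeta_h\|_1-bW.$$
Suppose that $Z\ge v^{u_0}B$, and that $p$ is so large that $\rho_*\ge1-b$. We apply (17) in two cases.

- If $v\le v_0$, then $\rho_*Z\ge\frac12Wv^{-\gamma}\ge(C+2)W$. Hence $\sigma_{opt}\ge W$.
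- If $v>v_0$, then $\rho_*Z\ge(1-2b)B$. Hence $\sigma_{opt}\ge2bB-bW\ge bW$.

In both cases, (14) and (15) give $\sigma_{opt}\ge\frac b{4C}\|\xi-P_f\|_\alpha$. $\square$

### 7.4 Proof of proposition 3

Write $D_f=\{u:\langle a,u\rangle>\beta\}$ with $|a|=1$. Then $\beta\to\infty$, $\beta^2=o(p)$ and $\log(1/P_f)\sim\beta^2/2$. Exponentially small terms are thus negligible compared with any fixed power of $P_f$.

**(1) The norms.** Let $r_p\sim\sqrt p$ be the median of $R$. If $\langle a,x\rangle>\beta/r_p$, then $\xi(x)\ge1/2$. Hence, for every set $q$ of directions of positive measure,
$$\nu\big(\xi\ge\tfrac12\,\big|\,q\big)\ge\mathbb P\big(\langle a,U\rangle>(1+\varepsilon)\beta\,\big|\,A\in q\big)-\mathbb P\big(R>(1+\varepsilon)r_p\big).\tag{18}$$
The last term is exponentially small. Taking the whole sphere for $q$ and letting $\varepsilon\to0$, we get $\nu(\xi\ge1/2)\ge P_f^{1+o(1)}$. On the other hand, $\|\xi-P_f\|_\alpha^\alpha\le\|\xi-P_f\|_1\le2P_f$. This proves the assertion on the norms.

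Proposition 2 then gives $\sigma_{opt}\ge P_f^{1/\alpha+o(1)}$ with probability tending to one, for each $\alpha\in(1,2-\eta)$.

**(2) The upper bound.** For $\eta=0$ it follows from $\sigma_{opt}\le\sigma_{dir}$. Otherwise, fix $t_0\in(0,\sqrt\eta)$ and a small $\varepsilon>0$. Represent the uniform vector $Q^Ta$ as $N/|N|$, with $N$ standard Gaussian. Put $\beta'=\beta(1-\varepsilon)/(1+\varepsilon)$ and
$$F_i=\mu_i\big(\langle N,x\rangle>\beta',\ \langle x,c_i\rangle\ge t_0\big).$$
Then
$$\sigma_i^2\le P_i\le F_i+\mathbf 1_{|N|<(1-\varepsilon)\sqrt p}+\mathbb P\big(R>(1+\varepsilon)\sqrt p\big)+\mu_i\big(\langle x,c_i\rangle<t_0\big).$$
By (H2) and Jensen's inequality, $\mathbb E\sigma_{opt}$ is at most $\sum_i\rho_i\,\mathbb E\sqrt{F_i}$ plus an exponentially small term.

Let $S_i=-\langle N,c_i\rangle$. For a unit vector $x$ with $t=\langle x,c_i\rangle\in(-1,1)$,
$$\mathbb P\big(\langle N,x\rangle>\beta'\,\big|\,S_i\big)=\Phi(-z),\qquad z=\frac{\beta'+tS_i}{\sqrt{1-t^2}}.\tag{19}$$
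If $t\ge t_0$, then $\beta'\le t|S_i|+\sqrt{1-t^2}\,z_+$. The Cauchy–Schwarz inequality gives
$$\beta'^2\le(2-t^2)\big(S_i^2+z_+^2/2\big).$$
With $y=\beta'/\sqrt{2-t_0^2}$, we deduce that $\Phi(-z)\le e^{-z_+^2/2}\le e^{-(y^2-S_i^2)_+}$. By the conditional Jensen inequality,
$$\mathbb E\sqrt{F_i}\le\mathbb E\,e^{-(y^2-S_i^2)_+/2}=2y\varphi(y)+2\Phi(-y)\le(1+y)e^{-y^2/2}.$$
Letting $\varepsilon\to0$ and $t_0\to\sqrt\eta$, we obtain $\mathbb E\sigma_{opt}\le P_f^{1/(2-\eta)+o(1)}$. Markov's inequality completes the proof. $\square$

### 7.5 Proof of proposition 4

Put $r=\sqrt\lambda$ and fix $\lambda'\in(\eta,\lambda)$. Let $(N_1,N_2)$ be standard Gaussian variables with correlation $r$ and joint density $\varphi_r$. Define
$$J(a,b)=\mathbb P\big(N_1\le\Phi^{-1}(a),\,N_2\le\Phi^{-1}(b)\big).$$
The function $J$ is 1-Lipschitz in each variable, and $J(a,b)\ge ab$ because $r\ge0$. With $v=\Phi^{-1}(a)$ and $w=\Phi^{-1}(b)$, we have $\partial_aJ=\Phi\big((w-rv)/\sqrt{1-\lambda}\big)$. Hence
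$$J_{aa}=-\frac{r\,\varphi_r(v,w)}{\varphi(v)^2},\qquad J_{ab}=\frac{\varphi_r(v,w)}{\varphi(v)\varphi(w)},\qquad J_{bb}=-\frac{r\,\varphi_r(v,w)}{\varphi(w)^2}.\tag{20}$$

**(1) A noise stability inequality.** We claim that, for every $i$ and every measurable $G:SO(p)\to[0,1]$,
$$\mathbb E\big[G(Q)P_i(Q)\big]\le J(P_f,\mathbb EG)+d_i,\qquad d_i=2\Big(\frac{\tau_i(\lambda')}{\lambda-\lambda'}\Big)^{(1-\lambda)/4}.\tag{21}$$

There is nothing to prove if $\tau_i(\lambda')\ge\lambda-\lambda'$. Also $\tau_i(\lambda')>0$, as one sees by averaging over $\Pi$ and using (4). We can therefore define $h>0$ by
$$e^{2h^2/(1-\lambda)}\,\tau_i(\lambda')=\lambda-\lambda'.$$
Put $\theta=\Phi(-h)$. Then $4\theta\le2e^{-h^2/2}=d_i$.

Let $f_t$ and $G_t$ be the heat flows started from $\theta+(1-2\theta)\xi$ and $\theta+(1-2\theta)G$. Set
$$\Psi(t)=\mathbb E\int J\big(f_t(Qx),G_t(Q)\big)\,\mu_i(dx).$$
The initial data differ from $\xi$ and $G$ by at most $\theta$. Hence
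$$\mathbb E[GP_i]\le\Psi(0+)+2\theta,\qquad\Psi(\infty)\le J(P_f,\mathbb EG)+2\theta.$$
It remains to show that $\Psi$ is nondecreasing.

Write $v=\Phi^{-1}(f_t(Qx))$ and $w=\Phi^{-1}(G_t(Q))$. Let $\Omega$ be the matrix associated with $\omega=Dw(Q)$, which does not depend on $x$. Integrating by parts, and then using (20) and (6),
$$\begin{aligned}\Psi'(t)&=\mathbb E\int\varphi_r(v,w)\Big(r|Dv|^2-2\langle Dv,Dw\rangle+r|Dw|^2\Big)\mu_i(dx)\\&\ge\frac1r\,\mathbb E\int\varphi_r(v,w)\Big(\lambda|\omega|^2-|\Omega Qx|^2\Big)\mu_i(dx).\end{aligned}$$

For fixed $Q$, the weight $\varphi_r(v,w)$ is proportional to $\exp\big(-(v-rw)^2/(2(1-\lambda))\big)$, and $|v|,|w|\le h$. The probability measure $\mu$ proportional to $\varphi_r(v,w)\,\mu_i(dx)$ therefore satisfies $\mu\le e^{2h^2/(1-\lambda)}\mu_i$. By (8) at level $\lambda'$, we get $L(\mu)\le\lambda$. By (7), the inner integral is nonnegative. This proves (21).

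**(2) Proof of (2).** Take $G=\mathbf 1_{P_i>u}$ and $b=\mathbb EG$. Since $J(P_f,b)=\mathbb E[Y_\lambda\mathbf 1_{S\le\Phi^{-1}(b)}]$, inequality (21) gives
$$\mathbb E(P_i-u)_+\le\mathbb E\big[(Y_\lambda-u)\mathbf 1_{S\le\Phi^{-1}(b)}\big]+d_i\le\mathbb E(Y_\lambda-u)_++d_i.$$
By (H1) and Jensen's inequality, $\sum_i\rho_id_i$ is exponentially small.

**(3) Proof of (3).** Put $d=e^{-\delta p}$ and $\psi(y)=-\sqrt{y(1-y)+d}$. This function is convex, and
$$\psi(y)=\psi(0)+\psi'(0)y+\int_0^1(y-u)_+\,\psi''(u)\,du,\qquad\int_0^1\psi''(u)\,du=d^{-1/2}.$$
Since $\sum_i\rho_iP_i=\mathbb EY_\lambda$, inequality (2) gives $\mathbb E\sum_i\rho_i\psi(P_i)\le\mathbb E\psi(Y_\lambda)+\sqrt d$. Hence
$$\mathbb E\sum_i\rho_i\sqrt{P_i(1-P_i)}\ge s_\lambda(P_f)-2\sqrt d.$$

Finally, $\sigma_i^2=P_i(1-P_i)-\int(\xi-\xi^2)(Qx)\,\mu_i(dx)$. By subadditivity and concavity of the square root,
$$0\le\sum_i\rho_i\sqrt{P_i(1-P_i)}-\sigma_{opt}\le\|\xi(1-\xi)\|_1^{1/2}.\tag{22}$$
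Together these prove (3). $\square$

### 7.6 Proof of proposition 5

Approximate $\psi$ uniformly by piecewise linear convex functions, apply (2), and let $\lambda\downarrow\eta$. This gives
$$\limsup\ \mathbb E\sum_i\rho_i\psi(P_i)\le\mathbb E\psi(Y_\eta).$$

For the converse, keep the notation of section 7.4, now with $\beta=-\Phi^{-1}(P_f)$ fixed. Let $P_i'=\mu_i(\langle N,x\rangle>\beta)$. Then $\sum_i\rho_i\,\mathbb E|P_i-P_i'|$ is at most the probability that exactly one of $\langle N,A\rangle$ and $R\langle N,A\rangle/|N|$ exceeds $\beta$. This tends to zero, because $\langle N,A\rangle$ is standard Gaussian and $R/|N|\to1$ in probability.

Draw $i$ with law $(\rho_i)$ and then $x$ with law $\mu_i$. By (H1) and (H2), $\langle x,c_i\rangle\to\sqrt\eta$ in probability. Using (19) with $\beta$ in place of $\beta'$, we get
$$\sum_i\rho_i\,\mathbb E\left|\mathbb E(P_i\,|\,S_i)-\Phi\left(\frac{-\beta-\sqrt\eta\,S_i}{\sqrt{1-\eta}}\right)\right|\to0.$$
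The conditional Jensen inequality and the uniform continuity of $\psi$ yield
$$\liminf\ \mathbb E\sum_i\rho_i\psi(P_i)\ge\mathbb E\psi(Y_\eta).$$

If $R'$ is an independent copy of $R$, then
$$\|\xi(1-\xi)\|_1=\mathbb P\big(R\langle a,A\rangle>\beta\ge R'\langle a,A\rangle\big)\to0,$$
since $R\langle a,A\rangle$ is standard Gaussian and $R'/R\to1$ in probability. The limit of $\mathbb E\sigma_{opt}$ follows from (22) and the case $\psi(y)=-\sqrt{y(1-y)}$. $\square$

### 7.7 Proof of proposition 6

By (5), all members of the family satisfy (H1) with $\eta=0$ and the same bounds. Fix $\alpha\in(1,2)$. Proposition 2 and a union bound show that (1) holds for all of them with probability at least $1-K_pe^{-\delta p}$, which tends to one. Since $\sigma_{min}\le\sigma_{dir}$ and $\alpha$ is arbitrarily close to $2$, the result follows. $\square$

### 7.8 Proof of proposition 7

Keep the notation $a,\beta$ of section 7.4. Put $\alpha_0=2-2/\pi$, $V=\langle a,U\rangle$ and
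$$T(\beta)=\sum_i\rho_i\,\mathbb P(V>\beta\,|\,A\in q_i)^{1/2}.$$

**(1) An exponential moment.** Let
$$g_\pm(x)=\mathbb Ee^{\pm x|S|}=2e^{x^2/2}\Phi(\pm x),\qquad h=\tfrac12\big(\sqrt{g_+}+\sqrt{g_-}\big).$$
Then $h(x)^2=e^{x^2/2}(1+w)/2$, where $w=2\sqrt{\Phi(x)\Phi(-x)}$. Pólya's inequality (1949) [16] states that $4\Phi(x)\Phi(-x)\ge e^{-2x^2/\pi}$. Since $(1+w)/2\ge\sqrt w$, it gives
$$\log h(x)\ge\alpha_0x^2/8.$$
A Taylor expansion shows that the two sides are equivalent as $x\to0$.

For $t\ge0$, let $G_i=\mathbb E(e^{tV}\,|\,A\in q_i)$. By independence of the coordinates,
$$\Lambda(t):=\sum_i\rho_i\sqrt{G_i}=\prod_{j=1}^ph(ta_j)\ge e^{\alpha_0t^2/8}.$$

**(2) A change of measure.** Define a law $\tilde{\mathbb P}$ as follows. Choose the quadrant $i$ with probability $\rho_i\sqrt{G_i}/\Lambda(t)$. Then draw $U$ with density $e^{tV}/G_i$ with respect to its conditional law in that quadrant.

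Under $\tilde{\mathbb P}$ the coordinates are independent. With $x=ta_j$, the sign of $U_j$ has weights proportional to $\sqrt{g_\pm(x)}$. Given its sign, $U_j$ has the law $\mathcal N(x,1)$ restricted to a half-line, and its variance is at most one.

Suppose by symmetry that $x\ge0$. The two conditional means then lie in $(x,x+1)$ and $(-1,0)$. The negative sign has probability at most $\sqrt{2\Phi(-x)}\le e^{-x^2/4}$. The variance of $U_j$ is therefore at most $1+(x+2)^2e^{-x^2/4}\le9$. As $|a|=1$, the variance of $V$ is also at most $9$.

The mean of $V$ under $\tilde{\mathbb P}$ is continuous in $t$, vanishes at $0$ and tends to infinity. Choose $t$ so that it equals $\beta+6$. By Chebyshev's inequality, the event $F=\{\beta<V<\beta+12\}$ has $\tilde{\mathbb P}(F)\ge3/4$. Moreover,
$$\mathbb P(V>\beta\,|\,A\in q_i)\ge G_i\,e^{-t(\beta+12)}\,\tilde{\mathbb P}(F\,|\,A\in q_i).$$
Take square roots, use $\sqrt y\ge y$ on $[0,1]$, and sum over $i$. For every $p$ and every $a$, we obtain
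$$T(\beta)\ge\tfrac34\exp\Big(\frac{\alpha_0t^2}8-\frac{t(\beta+12)}2\Big)\ge\tfrac34\exp\Big(-\frac{(\beta+12)^2}{2\alpha_0}\Big).\tag{23}$$

**(3) Conclusion.** We have $\sigma_i\ge(\int\xi^2d\mu_i)^{1/2}-P_i$. Applying (18) in each quadrant gives
$$\sigma_{opt}\ge\tfrac12\,T\big((1+\varepsilon)\beta\big)-\mathbb P\big(R>(1+\varepsilon)r_p\big)^{1/2}-P_f.$$
Since $\alpha_0>1$, (23) shows that the first term dominates for small $\varepsilon$. Hence $\sigma_{opt}^2\ge P_f^{2/\alpha_0+o(1)}$ uniformly in $a$, and $2/\alpha_0=\pi/(\pi-1)$. The upper bound follows from $\sigma_{opt}^2\le\sigma_{dir}^2\le P_f$.

For $H_1$, take $t=2\beta/\alpha_0$, so that $t/\sqrt p\to0$. Markov's inequality in each quadrant gives
$$\sigma_{opt}\le T(\beta)\le h(t/\sqrt p)^p\,e^{-t\beta/2}=\exp\Big(-(1+o(1))\frac{\beta^2}{2\alpha_0}\Big).$$

For $H_3$, the function $\xi$ vanishes on the quadrants where $x_p<0$, and it has the same law in all the others. Hence $\sigma_{opt}^2=\frac12\|\xi\|_2^2-P_f^2$, which equals $P_f^{1+o(1)}$ by Proposition 3. $\square$

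## References

1. Munoz Zuniga, M., Garnier, J., Remy, E., de Rocquigny, E.: Analysis of adaptive directional stratification for the controlled estimation of rare event probabilities. Stat. Comput. 22, 809–821 (2012)
2. Glasserman, P., Heidelberger, P., Shahabuddin, P.: Asymptotically optimal importance sampling and stratification for pricing path-dependent options. Math. Finance 9 (1999)
3. Étoré, P., Fort, G., Jourdain, B., Moulines, E.: On adaptive stratification. Ann. Oper. Res. 189 (2011)
4. Jourdain, B., Lapeyre, B., Sabino, P.: Convenient multiple directions of stratification. Int. J. Theor. Appl. Finance 14 (2011)
5. Borell, C.: Positivity improving operators and hypercontractivity. Math. Z. 180 (1982)
6. Borell, C.: Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete 70 (1985)
7. Klartag, B., Regev, O.: Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640; STOC (2011)
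8. Kindler, G., O'Donnell, R., Witmer, D.: Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167 (2015)
9. Guruswami, V., Li, S.: Density Frankl–Rödl on the sphere. arXiv:2505.09839 (2025)
10. Guruswami, V., Li, S.: Multivariate reverse hypercontractivity on the sphere and robust hardness of promise CSPs. arXiv:2612.25490 (2026)
11. Carlen, E., Lieb, E., Loss, M.: A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal. 14 (2004)
12. Mossel, E., Neeman, J.: Robust optimality of Gaussian noise stability. J. Eur. Math. Soc. 17 (2015)
13. Ledoux, M.: Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116 (2014)
14. Shannon, C.E.: Coding theorems for a discrete source with a fidelity criterion. IRE Nat. Conv. Rec., Part 4 (1959)
15. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34 (1973)
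16. Pólya, G.: Remarks on computing the probability integral in one and two dimensions. In: Proc. First Berkeley Symp. Math. Statist. Probab. (1949)
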